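# SHORT PROOFS OF EXISTENCE AND CONSISTENCY UP TO SIGN FOR ORDINARY EQUATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short proofs are given for the two principal theorems on the ordinary equation models of Wei (2014). The existence of a unit-norm minimizer in a finite dimensional subspace of a nonzero real Hilbert space follows from one change of direction that preserves length. The consistency of the penalty function estimator follows from one comparison with the true coefficient vector, provided that the basis functions are continuous, the means are consistently estimated, and the penalty parameter diverges. The uniqueness condition of the original consistency theorem cannot hold literally, because the objective function is even. Convergence to the set of constrained population minimizers is therefore proved with no uniqueness condition. Convergence to the true vector follows under uniqueness up to sign and a sign convention. Neither proof uses spectral theory, weak compactness, or a convergence theorem for penalty methods.

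Key words and phrases: Consistency, Implicit equations, Ordinary equation models, Penalty function methods, Representer theorem.

JEL classification: C61

## 1. Introduction

Many scientific laws relate several quantities without singling out one of them as the response. For example, the means of bivariate observations may lie on an ellipse, which is the zero set of a function $F$ but is not the graph of a function. Wei (2014) proposed to estimate such an $F$ by making its values at the estimated means small, subject to $\|F\|=1$. Two theorems support the method. Theorem 2.1 of that paper reduces the problem to finitely many coefficients, and Theorem 3.1 states that a penalty function estimator of the coefficients is consistent along a subsequence.

The ellipse shows a difficulty with the second theorem. The functions $F$ and $-F$ have the same norm and the same zero set, so no data can distinguish them. In fact, the uniqueness condition of that theorem is never satisfied as printed (see Remark 3.1). A proof resting on this fact would have no content. The result proved here has satisfiable conditions and contains the printed statement as well as its natural reading, in which uniqueness is understood up to sign.

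The first theorem belongs to the family of representer theorems (Kimeldorf and Wahba, 1971; Schölkopf, Herbrich and Smola, 2001), whose orthogonal decomposition is used below. The general version of Dinuzzo and Schölkopf (2012) assumes that a minimizer exists and that the regularizer is nondecreasing in the norm, which excludes the constraint $\|F\|=1$. Existence on the sphere can be obtained from the spectral theorem for finite rank operators or from a weak compactness argument. Additional orthogonal directions and isometries, the device used here, also appear in Matteo, Stoecker and Tavakoli (2026, Theorem 4.1) for regression with responses on a sphere.

For the second theorem, the literature offers two routes. One combines the convergence theorem for penalty methods (see Nocedal and Wright, 1999, Chapter 17) with continuity of the minimizer in the data, and then selects a diagonal subsequence. The other identifies the penalized minimizers as scaled eigenvectors (Auchmuty, 1989; Wen, Yang, Liu and Zhang, 2016) and applies a perturbation bound (Davis and Kahan, 1970; Shklyar, 2018, Lemma 6.5). Tan, Buja and Ma (2015) established consistency for the related problem of additive implicit equations under a different normalization. Wei's own proofs are in a separate supplement that was not available for this article, so no line-by-line comparison with them is claimed.

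The goal of this article is to show that none of this machinery is needed. The consistency proof keeps only the comparison with a feasible point, which is the familiar first step in the analysis of penalty methods, and a compactness step of the kind used for M-estimators (see van der Vaart, 1998, Section 5.2). These ingredients are classical. The simplification is that a single inequality controls the sampling error and the penalty error together. The existence theorem and the estimator are given in Section 2, and the convergence results in Section 3. Section 4 contains three examples, and Section 5 a concluding discussion. The proofs, which invoke no result of Wei (2014), are collected in the Appendix.

Hereafter, $\|\cdot\|$ is the norm of the Hilbert space $V_f$, $P_H$ is the orthogonal projection onto $H$, and $|\cdot|$ is the Euclidean norm. The distance from a vector $\beta$ to a set $E$ is denoted by $d(\beta,E)$.

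## 2. Ordinary Equation Models

### 2.1 Existence of the Minimizer

The classical representer argument discards the component of $F$ orthogonal to the data, which destroys the constraint $\|F\|=1$. If that component is instead turned into one fixed direction, both the constraint and the objective are preserved. This gives Theorem 2.1 of Wei (2014) with an explicit subspace.

**Theorem 2.1.** *Let $V_f\neq\{0\}$ be a real Hilbert space, $H$ a finite dimensional subspace, $\eta_1,\ldots,\eta_m\in V_f$, $c>0$, and*

$$S(F)=\frac1m\sum_{i=1}^m\langle F,\eta_i\rangle^2+c\,\|P_{H^\perp}F\|^2 .$$

*Put $W=H+\operatorname{span}\{\eta_1,\ldots,\eta_m\}$. Let $e$ be any unit vector orthogonal to $W$ if $W\ne V_f$, and let $e=0$ otherwise. Then $S$ attains its minimum over the unit sphere of $V_f$ at a point of $U=W+\operatorname{span}\{e\}$. This minimizer has the form $\sum_{l=1}^q\beta_l^*\psi_l$, where $\psi_1,\ldots,\psi_q$ is an orthonormal basis of $U$ and $q\le\dim H+m+1$.*

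Every other minimizer $\hat F$ has the same form, since $e$ can be chosen along $\hat F-P_W\hat F$ whenever this vector is nonzero. If $V_f$ has a reproducing kernel $K$, the choice $\eta_i=K(\cdot,\mu_{y_i})$ gives $\langle F,\eta_i\rangle=F(\mu_{y_i})$, and Corollary 2.1 of Wei (2014) follows.

**Remark 2.1.** *The companion result for differential equation models (Wei, 2014, Theorem 2.2) has no norm constraint, and the classical argument suffices. Its objective has the form $|LF-y|^2+c\|F-P_{H_0}F\|^2$, where $H_0$ is finite dimensional and the finitely many coordinates of $LF$ are inner products of $F$ with fixed vectors. Projection onto the span $W_0$ of $H_0$ and these vectors does not increase the objective. For $f\in W_0$, the objective is the squared distance from $(y,0)$ to $(Lf,\sqrt c\,(f-P_{H_0}f))$. The latter point ranges over a finite dimensional linear space, so the minimum is attained.*

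### 2.2 Penalty Function Estimators

The setting is that of Wei (2014, Sections 2.1 and 3.1). The underlying function is $F=\sum_{l=1}^q\beta_l^*\psi_l$, where $|\beta^*|=1$ and the $\psi_l$ are orthonormal in $V_f$ and continuous on $\mathbf R^p$. At site $i=1,\ldots,m$, the mean $\mu_{y_i}$ is estimated by a statistic $T_i$ based on $n_i$ observations. Both $m$ and $q$ are fixed. Define the $m\times q$ matrices

$$A=\big[m^{-1/2}\psi_l(\mu_{y_i})\big],\qquad B=\big[m^{-1/2}\psi_l(T_i)\big],$$

and, for any $m\times q$ matrix $C$ and $\lambda>0$, the function

$$Q_\lambda(\beta\mid C)=|C\beta|^2+\lambda\,(|\beta|^2-1)^2,\qquad \beta\in\mathbf R^q .$$

The population objective $S_\lambda^*(\beta\mid\mu_y)$ of that paper is $Q_\lambda(\beta\mid A)$. Its sample objective $S_\lambda(\beta\mid T_n)$ is $Q_\lambda(\beta\mid B)$ when $T_{ij}=T_i$, as its consistency theorem assumes, because the $n_i$ identical terms at site $i$ each have weight $1/n_i$.

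The function $Q_\lambda(\cdot\mid C)$ is continuous and tends to infinity with $|\beta|$, so it has a minimizer. The estimator $\hat\beta$ is any minimizer of $Q_\lambda(\cdot\mid B)$.

Let

$$s=\min_{|v|=1}|Av|,\qquad E=\{v:\ |v|=1,\ |Av|=s\}.$$

Wei allows two specifications of $F$. Either $F$ vanishes at all the means, in which case $s=0$, or $F$ minimizes $m^{-1}\sum_iF^2(\mu_{y_i})$ among functions of norm one, in which case $s$ may be positive. In both cases $\beta^*\in E$, and both are covered below.

## 3. Asymptotic Aspects of the Estimators

### 3.1 Convergence of the Estimators

Limits are taken along an arbitrary nonrandom sequence of indices $(\lambda,n_1,\ldots,n_m)$ with $\min_i n_i\to\infty$. If $\hat\beta$ is not measurable, probability is understood as outer probability.

**Theorem 3.1.** *In the setting of Section 2.2, every choice of minimizers satisfies*

$$d(\hat\beta,E)\xrightarrow{p}0$$

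*if the following conditions hold:*

*(i) $T_i\xrightarrow{p}\mu_{y_i}$ for every $i$.*

*(ii) $\lambda\ge1$ and $s^2/\lambda\to0$.*

*Moreover, $E=\{\beta^*,-\beta^*\}$ and*

$$\hat\beta\xrightarrow{p}\beta^*$$

*if the following conditions also hold:*

*(iii) For some $\lambda_0>s^2$, the minimizer of $Q_{\lambda_0}(\cdot\mid A)$ is unique up to sign.*

*(iv) The sign of $\hat\beta$ is chosen so that $a^t\hat\beta\ge0$, where $a$ is a fixed vector with $a^t\beta^*>0$.*

**Remark 3.1.** *Wei's Theorem 3.1 assumes (i), together with uniqueness of the population minimizer for all large $\lambda$ and all mean vectors near $\mu_y$. A unique minimizer of an even function must be $0$. However,*

$$Q_\lambda(0\mid A)=\lambda>s^2=Q_\lambda(\beta^*\mid A)\qquad\text{for }\lambda>s^2, \tag{1}$$

*so this condition never holds literally. Whether it is read literally or up to sign, it implies (iii), which involves only one mean vector and one penalty parameter.*

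*Condition (iv) only selects one of the two minimizers $\pm\hat\beta$. Such a selection always exists, for example with $a=\beta^*$, and it can be made in practice if the sign of one nonzero coefficient is fixed by convention. Taking $\lambda=n_1=\cdots=n_m=j$ then gives the subsequence asserted by Wei. The theorem shows that every sequence satisfying (ii) works equally well.*

Since $\|\sum_l\hat\beta_l\psi_l-F\|=|\hat\beta-\beta^*|$, the consistency of the estimated function is immediate.

**Corollary 3.1.** *Let $\hat F=\sum_{l=1}^q\hat\beta_l\psi_l$. Then $\|\hat F-F\|\xrightarrow{p}0$ if conditions (i)–(iv) hold.*

### 3.2 Error Analysis

If the equation holds exactly at the means, then $s=0$ and condition (ii) allows a fixed $\lambda$. In this case, the inequality behind Theorem 3.1 also gives a finite sample bound. Let $\varepsilon$ be the operator norm of $B-A$. Let $\gamma>0$ satisfy $|Aw|\ge\gamma|w|$ for all $w$ orthogonal to $\ker A$, for example the smallest positive singular value of $A$ when $A\ne0$.

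**Corollary 3.2.** *If $s=0$ and $\lambda\geq1$, every minimizer satisfies*

$$d(\hat\beta,E)\le\varepsilon+\frac{2\varepsilon(2+\varepsilon)}{\gamma}.$$

In particular, if $s=0$, the $\psi_l$ are locally Lipschitz, and $T_i-\mu_{y_i}=O_p(n_i^{-1/2})$, the error is $O_p((\min_i n_i)^{-1/2})$ uniformly in $\lambda\ge1$.

## 4. Illustrations

The first example shows that the direction $e$ cannot be omitted from Theorem 2.1. Let $\dim V_f\ge2$, $m=1$, $\|\eta_1\|=1$, $H=\operatorname{span}\{\eta_1\}$, and $c=1/2$. On the unit sphere, $S(F)=(1+\langle F,\eta_1\rangle^2)/2$. Thus every minimizer is orthogonal to $W$.

The second example shows that a sign convention is needed. Let $p=m=1$, $\mu_{y_1}=0$, and let $V_f$ have the orthonormal basis $\psi_1(\mu)=1$, $\psi_2(\mu)=\mu$. Take $\beta^*=(0,1)^t$. Then $A=(1,0)$, $B=(1,T_1)$, and condition (iii) holds. For every $\lambda>0$, the minimizers are

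$$\pm\frac{(-T_1,\,1)^t}{\sqrt{1+T_1^2}}.$$

If the minus sign is always taken, no subsequence converges to $\beta^*$.

The third example shows that a fixed $\lambda$ is not sufficient when $s>0$. Let $m=q=1$ and $\psi_1=1$, so that $A=B=1$, $s=1$, and $E=\{1,-1\}$. For $\lambda\ge1$, the minimizers of $\beta^2+\lambda(\beta^2-1)^2$ are $\pm\{1-1/(2\lambda)\}^{1/2}$. They approach $E$ only if $\lambda\to\infty$.

## 5. Concluding Discussions

Both theorems reduce to compactness in a finite dimensional space. For existence, the objective takes the same values on a finite dimensional sphere as on the whole unit sphere. For consistency, one inequality places all the minimizers in a compact set that shrinks to $E$. The sample size and the penalty parameter enter this set through a single number, so no iterated limit or diagonal subsequence arises.

The convergence results concern global minimizers with a fixed number of sites and basis functions. Asymptotic normality and the behavior of Newton iterates, which Wei (2014) also considers, are not treated here.

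## Appendix: Proofs

### Proof of Theorem 2.1

Write a unit vector as $F=f+g$, with $f\in W$ and $g\perp W$, and put

$$F'=f+\|g\|\,e\in U.$$

Then $\|F'\|=1$ and $F-F'\perp W$. Hence $F$ and $F'$ have the same inner products with the $\eta_i$ and the same projection onto $H$. Since $\|P_{H^\perp}F\|^2=1-\|P_HF\|^2$ on the unit sphere, $S(F')=S(F)$.

The unit sphere of $U$ is nonempty and compact, so the continuous function $S$ has a minimizer on it. By the equality just proved, this point minimizes $S$ over the unit sphere of $V_f$. ∎

### Proof of Theorem 3.1

Let $\varepsilon$ be the operator norm of $B-A$, and put $\tau=\varepsilon+s/\sqrt\lambda$. By (i), (ii), and the continuity of the $\psi_l$, $\tau\xrightarrow{p}0$. Comparing $\hat\beta$ with the unit vector $\beta^*$ gives

$$|B\hat\beta|^2+\lambda(|\hat\beta|^2-1)^2\le|B\beta^*|^2\le(s+\varepsilon)^2. \tag{2}$$

Each term on the left is at most $(s+\varepsilon)^2$. As $\lambda\ge1$, it follows that

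$$\big||\hat\beta|^2-1\big|\le\tau,\qquad |A\hat\beta|\le|B\hat\beta|+\varepsilon|\hat\beta|\le s+\tau(2+\tau), \tag{3}$$

where the last step uses $\varepsilon\le\tau$ and $|\hat\beta|\le1+\tau$. Thus $\hat\beta\in K_\tau$, where

$$K_r=\big\{\beta:\ \big||\beta|^2-1\big|\le r,\ |A\beta|\le s+r(2+r)\big\}.$$

The nonrandom compact sets $K_r$ decrease to $E$ as $r\downarrow0$. Given $\delta>0$, the nested compact sets $K_r\cap\{\beta:d(\beta,E)\ge\delta\}$ therefore have empty intersection, so one of them is empty, say for $r=r_\delta>0$. Consequently,

$$P\{d(\hat\beta,E)\ge\delta\}\le P\{\tau>r_\delta\}\longrightarrow0 .$$

This proves the first assertion.

Now assume (iii), and let $b$ minimize $Q_{\lambda_0}(\cdot\mid A)$. By (1), $b\neq0$. For any $v\in E$, the vector $|b|v$ has the same length as $b$, and $\big|A(|b|v)\big|=s|b|\le|Ab|$. Hence $|b|v$ is also a minimizer, and (iii) gives $v=\pm b/|b|$. Since $\pm\beta^*\in E$, it follows that $E=\{\beta^*,-\beta^*\}$.

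Finally, (iv) gives $|\hat\beta+\beta^*|\ge a^t\beta^*/|a|>0$. Whenever $d(\hat\beta,E)$ is smaller than this constant, it equals $|\hat\beta-\beta^*|$. Thus $\hat\beta\xrightarrow{p}\beta^*$. ∎

### Proof of Corollary 3.2

Here $\tau=\varepsilon$, and $E$ is the unit sphere of $\ker A$. Write $\hat\beta=x+w$, with $x\in\ker A$ and $w\perp\ker A$. The inequalities (3), whose derivation used only $\lambda\ge1$, give

$$\gamma|w|\le|A\hat\beta|\le\varepsilon(2+\varepsilon),\qquad \big||\hat\beta|-1\big|\le\big||\hat\beta|^2-1\big|\le\varepsilon .$$

Therefore,

$$d(\hat\beta,E)\le|w|+d(x,E)=|w|+\big||x|-1\big|\le2|w|+\varepsilon\le\varepsilon+\frac{2\varepsilon(2+\varepsilon)}{\gamma}.\qquad∎$$
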